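# Rates of weak\* approximation of subgradients of Lipschitz convex functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how pointwise error bounds for 1-Lipschitz convex functions pass to their subgradients, tested one direction at a time. Errors are measured by counting exceptional indices or by taking means. In an infinite-dimensional Banach space whose best Rademacher type $p>1$ is attained, the threshold for counting is $\delta\asymp\lambda\epsilon^{q+1}$. Here $1/p+1/q=1$, $\delta$ is the error of the values, $\epsilon$ is that of the subgradients, and $\lambda$ is the displacement of the base point. Without nontrivial type there is no uniform estimate on the unit ball, and in some weakly compactly generated space there is none on any generating set. In no infinite-dimensional space do square summable errors guarantee subgradients that are weak\* summable of some finite order.

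**Keywords:** subdifferentials, Attouch's theorem, Mosco convergence, Rademacher type, summability, weakly compactly generated Banach spaces.

## 1. Introduction

By Attouch's theorem, each subgradient of a Mosco limit of convex functions $f_n$ on a reflexive space is a norm limit of subgradients $x_n^*\in\partial f_n(x_n)$, see Attouch (1984). Zagrodny (2005) obtained weak\* convergence in weakly compactly generated (WCG) spaces, for functions with a common upper bound on an open set. For the subgradient $0$ at the origin, with $f(0)=0$, Zagrodny (2007) replaced that bound by

$$f_n+Md_Q+\delta_n\ge 0,\qquad \delta_n\to0, \tag{1}$$

where $d_Q$ is the distance to a convex weakly compact generating set, and applied the result to summability. Correa, Pérez-Aros and Santander (2025) showed that pointwise convergence suffices for locally equibounded sequences on WCG spaces. Support functions were treated by Fitzpatrick and Lewis (2006).

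Can such theorems be given a rate? If the functions are 1-Lipschitz and $|f_n-f|\le\delta_n$ on all of $Q$, then (1) holds, and Zagrodny's proof bounds $\|x_n\|$ and $\sup_Q|x_n^*|$ by a multiple of $\sqrt{\delta_n}$. The dimension-free estimates of Davis and Drusvyatskiy (2018) also start from a uniform bound and give a square root. Weak\* convergence needs a different kind of estimate, because $\langle x_n^*,h\rangle=O(r_n)$ for every $h$ already forces $\|x_n^*\|=O(r_n)$. The bad indices must be allowed to depend on the direction, as they do in Bessel's inequality. We therefore count them, or average over the index, and we measure $f_n(x)-f(x)$ in the same way.

For 1-Lipschitz convex functions we prove the following.

- Suppose that the space is infinite-dimensional and attains its best type $p>1$, with conjugate exponent $q$. Allow boundedly many exceptions at each point and in each direction of the unit ball. Then accuracy $\epsilon$ within distance $\lambda$ of the origin is guaranteed for errors up to the order $\lambda\epsilon^{q+1}$, and no further (Corollary 1 and Theorem 3). In Hilbert space this is $\lambda\epsilon^3$, whereas the order $\lambda\epsilon$ suffices in finite dimension.
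- In the same spaces, the best exponent valid for means of every finite order is $1/(q+2)$. In Hilbert space the square root thus becomes a fourth root.
- A uniform estimate exists on a symmetric convex subset of the ball exactly when its normalized Rademacher averages tend to zero (Theorem 4). In some WCG space this fails for every generating set (Example 1).

Section 4 treats summability of the subgradients.

The upper estimate tests the functions against measures that depend only on the limit and the direction. A related idea is the exploratory measure of Bubeck and Eldan (2015), which detects negative values of a convex function on $\mathbb R^d$ with a loss polynomial in $d$. Averaging subgradients over many points is akin to Bourgain's convex combinations of slices, see Ghoussoub et al. (1987). For the unit ball, the condition in Theorem 4 is the B-convexity of Beck (1962). Artstein and Kadets (2025) relate that property to Minkowski averages of sets.

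## 2. Preliminaries

Throughout, $E$ is a real Banach space with closed unit ball $B_E$, and $Q\subset B_E$ is nonempty, symmetric and convex. As usual, $u\in\partial_\eta g(0)$ means that $\langle u,x\rangle\le g(x)-g(0)+\eta$ for all $x$. Mosco convergence of $f_n$ to $f$ means that $\liminf f_n(x_n)\ge f(x)$ whenever $x_n\to x$ weakly, and that every $x$ is the norm limit of some $x_n$ with $f_n(x_n)\to f(x)$.

A *system* consists of convex 1-Lipschitz functions $f$ and $f_n$ on $E$, with $n$ in a finite or countable set, such that $f\ge f(0)=0$. Any subgradient of a Lipschitz convex function is brought to this position by translating, subtracting an affine function and rescaling. A *selection* is a choice of pairs $(x_n,x_n^*)$ with $x_n^*\in\partial f_n(x_n)$. Continuing a finite system by $f_n=f$ gives a Mosco convergent sequence that is uniformly bounded on $B_E$. Hence those assumptions would not affect our lower bounds.

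**Counting.** Let $\lambda,\epsilon\in(0,1]$. Call $\delta>0$ *sufficient* if for every $m$ there is $N$ such that each system with

$$\#\{n:\ |f_n(x)-f(x)|>\delta\}\le m\quad\text{for all }x\in Q \tag{2}$$

has a selection with

$$\#\{n:\ \|x_n\|>\lambda\ \text{ or }\ |\langle x_n^*,h\rangle|>\epsilon\}\le N\quad\text{for all }h\in Q. \tag{3}$$

Decreasing a sufficient $\delta$ keeps it sufficient. Let $\Delta_Q(\lambda,\epsilon)$ be the supremum of the sufficient numbers, or $0$ if there are none. This way of counting is the one used to define uniformly weakly null sequences, see Mercourakis (1995).

**Means.** For a finite system, weights $w_n\ge0$ with sum $1$, and $1\le s<\infty$, put

$$D_s:=\sup_{x\in Q}\Big(\sum_n w_n|f_n(x)-f(x)|^s\Big)^{1/s},$$

$$R_s:=\inf\ \sup_{h\in Q}\Big(\sum_n w_n\big(\|x_n\|+|\langle x_n^*,h\rangle|\big)^s\Big)^{1/s},$$

where the infimum is over all selections.

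**Type.** Let $\xi_i$ be independent uniform signs. For a bounded subset $P$ of a normed space put

$$\tau_P(k):=\sup\Big\{\frac1k\,\mathbf E\Big\|\sum_{i=1}^k\xi_iv_i\Big\|:\ v_1,\dots,v_k\in P\Big\}.$$

The space $E$ has type $p\in[1,2]$ with constant $K$ if $\mathbf E\|\sum\xi_iv_i\|\le K(\sum\|v_i\|^p)^{1/p}$ for all finite families. In that case $\tau_Q(k)\le Kk^{-1/q}$, where $1/p+1/q=1$. We write $p_E$ for the supremum of the types of $E$.

We shall use three known results.

**THEOREM 1**

**a:** (Brøndsted–Rockafellar, see Phelps, 1993) *If $g$ is convex and continuous and $u\in\partial_\eta g(0)$, then there is $x^*\in\partial g(x)$ with $\|x\|\le1$ and $\|x^*-u\|\le\eta$.*

**b:** (Maurey and Pisier, 1976; Pisier, 1982) *If $E$ is infinite-dimensional and $p=p_E>1$, then for every $d$ there are an operator $T:E\to\ell_p^{d+1}$ with $\|T\|\le1$ and points $h_0,\dots,h_d\in B_E$ with $Th_i=e_i/2$.*

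**c:** (Elton, 1983) *If $\tau_Q(k)\not\to0$, then there is $\theta>0$ such that for every $d$ one can find $v_1,\dots,v_d\in Q$ with*

$$\Big\|\sum a_iv_i\Big\|\ge\theta\sum|a_i|\quad\text{for all real }a_i. \tag{4}$$

To obtain (b) in this form, note that by Pisier's K-convexity theorem the infimum of the cotypes of $E^*$ is $q$. The Maurey–Pisier theorem then gives $u_0,\dots,u_d\in E^*$ with $\frac23\|a\|_q\le\|\sum a_iu_i\|\le\|a\|_q$. For $Tx:=(\langle u_i,x\rangle)_i$, the set $T(B_E)$ contains the open ball of radius $2/3$.

A *mean* on a set is a positive linear functional $\mu$ on its bounded real functions with $\mu(1)=1$. We write it as an integral. We also use repeatedly that every subgradient of a sublinear function is a minorant of that function.

## 3. Results

We first prove the upper estimate and then show that it cannot be improved. The starting point is that a Lipschitz function with a minimum has a nearly flat average, at a scale determined by $\tau_P$.

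**LEMMA 1** *Let $P$ be a nonempty bounded symmetric convex subset of a normed space, and let $F:3P\to\mathbb R$ be 1-Lipschitz with $F\ge F(0)=0$. For every $k\in\mathbb N$ there is a mean $\mu$ on $2P$ such that*

$$k\int\big(F(z+v/k)-F(z)\big)\,d\mu(z)\le2\tau_P(k)\quad\text{for all }v\in P.$$

*Proof.* Put $\phi_v(z):=k(F(z+v/k)-F(z))$ for $z\in2P$. A convex combination of these functions has the form $\phi=\mathbf E\phi_V$, where $V$ takes finitely many values in $P$. Let $V_i$ be independent copies of $V$, and put

$$Z_j:=-\mathbf EV+\frac1k\sum_{i\le j}V_i\in2P,\qquad 0\le j\le k.$$

Telescoping and symmetrization give

$$\frac1k\sum_{j<k}\mathbf E\phi(Z_j)=\mathbf EF(Z_k)-F(Z_0)\le\mathbf E\|Z_k\|\le2\tau_P(k).$$

Thus the convex hull of the $\phi_v$ misses the open convex set $U:=\{\psi\in\ell_\infty(2P):\inf\psi>2\tau_P(k)\}$. Choose a nonzero continuous functional $\mu$ with $\mu(\phi_v)\le\inf_U\mu$ for all $v$. Being bounded below on $U$, it is positive. After normalization it is a mean, and $\inf_U\mu=2\tau_P(k)$. ■

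Put $\sigma(k):=\tau_Q(k)+k^{-1/2}$.

**THEOREM 2** *Let $f$ be convex and 1-Lipschitz with $f\ge f(0)=0$. Let $\lambda\in(0,1]$ and $k\in\mathbb N$. There are means $\mu_h$ on $\lambda Q$, $h\in Q$, such that every convex 1-Lipschitz function $g$ on $E$ has a subgradient $x^*\in\partial g(x)$ with $\|x\|\le\lambda$ and*

$$|\langle x^*,h\rangle|\le4\sigma(k)+\frac{55k}{\lambda}\int|g-f|\,d\mu_h\quad\text{for all }h\in Q. \tag{5}$$

*Proof.* Passing to $f(\lambda\,\cdot)/\lambda$ and $g(\lambda\,\cdot)/\lambda$, we may take $\lambda=1$. Give $E\times\mathbb R$ the norm $\|x\|+|t|$ and put $P:=Q\times[-1,1]$. Then $\tau_P(k)\le\sigma(k)$. For $z=(x,t)\in3P$ define

$$y(z):=\frac{x}{6+t}\in Q,\qquad \tilde g(z):=(6+t)\,g(y(z)),$$

and define $\tilde f$ likewise. Note that $|\tilde g-\tilde f|\le9\,|g-f|\circ y$.

Choose $u_z\in\partial g(y(z))$ and put $c_z:=g(y(z))-\langle u_z,y(z)\rangle$. The affine function $u_z+c_z$ is a minorant of $g$ touching it at $y(z)$. Hence

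$$\langle u_z,h\rangle+tc_z\le\tilde g(z+(h,t))-\tilde g(z) \tag{6}$$

whenever both points lie in $3P$. For $g=f$ we have $\|u_z\|\le1$ and $-1\le c_z\le0$, so (6) shows that $\tilde f$ is 1-Lipschitz. Let $\mu$ be the mean given by Lemma 1 for $\tilde f$. For $v\in P$, let $\nu_v$ be the average of its images under $z\mapsto y(z)$ and $z\mapsto y(z+v/k)$. These are means on $Q$ that do not depend on $g$.

For a general $g$, put $\langle u,x\rangle:=\int\langle u_z,x\rangle\,d\mu(z)$ and $c:=\int c_z\,d\mu(z)$. Then $u\in E^*$ and $u+c\le g$. Apply (6) to the increment $v/k$ and integrate. This gives

$$\langle u,h\rangle+tc\le2\sigma(k)+18k\int|g-f|\,d\nu_v\quad\text{for }v=(h,t)\in P. \tag{7}$$

We have $u\in\partial_\eta g(0)$ with $\eta:=g(0)-c$. Taking $v=(0,-1)$ in (7), we get

$$\eta\le|g(0)-f(0)|+2\sigma(k)+18k\int|g-f|\,d\nu_{(0,-1)}.$$

Theorem 1(a) provides $x^*\in\partial g(x)$ with $\|x\|\le1$ and $|\langle x^*,h\rangle|\le|\langle u,h\rangle|+\eta$ on $Q$. Now use (7) with $v=(\pm h,0)$. The sum of the unit mass at $0$ and

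$$18k\big(\nu_{(h,0)}+\nu_{(-h,0)}+\nu_{(0,-1)}\big)$$

has total mass at most $55k$. Its normalization $\mu_h$ satisfies (5). ■

**COROLLARY 1** *Let $\lambda,\epsilon\in(0,1]$, $k\in\mathbb N$ and $1\le s<\infty$.*

**a:** *If $8\sigma(k)\le\epsilon$, then $\delta=\lambda\epsilon/(220k)$ is sufficient, with $N=m(1+440k/\epsilon)$.*

**b:** *Every finite weighted system satisfies $R_s\le\lambda+4\sigma(k)+55kD_s/\lambda$.*

**c:** *If $E$ has type $p>1$ with constant $K$, then*

$$\Delta_Q(\lambda,\epsilon)\ge c\lambda\epsilon^{q+1},\qquad R_s\le CD_s^{1/(q+2)},$$

*where $c,C>0$ depend only on $p$ and $K$.*

*Proof.* Apply Theorem 2 to each $f_n$, with the same means $\mu_h$.

(a) Discard the at most $m$ indices with $|f_n(0)|>\delta$. For the others, $|f_n-f|\le\delta+2\lambda1_{A_n}$ on $\lambda Q$, where $A_n:=\{|f_n-f|>\delta\}$. By (2), $\sum_n\int1_{A_n}\,d\mu_h\le m$. So $\int|f_n-f|\,d\mu_h\le2\delta$ apart from at most $2\lambda m/\delta$ further indices. For the remaining indices, the right side of (5) is at most $\epsilon$.

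(b) Jensen's inequality gives $\sum_nw_n(\int|f_n-f|\,d\mu_h)^s\le D_s^s$. Now use (5) and Minkowski's inequality.

(c) Here $\sigma(k)\le(K+1)k^{-1/q}$. In (a) take $k=\lceil(8(K+1)/\epsilon)^q\rceil$. In (b) take $k=\lceil\lambda^{-q}\rceil$ and, if $0<D_s\le1$, $\lambda=D_s^{1/(q+2)}$. If $D_s=0$, let $\lambda\to0$. If $D_s>1$, use the trivial bound $R_s\le1$. ■

The next theorem is the matching lower bound.

**THEOREM 3** *Let $E$ be infinite-dimensional, $p=p_E>1$, $1/p+1/q=1$ and $Q=B_E$.*

**a:** *For $0<\lambda\le1$ and $0<\epsilon\le1/25$ we have $\Delta_Q(\lambda,\epsilon)\le\lambda(25\epsilon)^{q+1}$.*

**b:** *Let $s$ be a positive even integer and $\alpha,C>0$. If $R_s\le CD_s^\alpha$ for all finite weighted systems, then*

$$\alpha\le\frac1{q+2}+\frac2s.$$

*Proof.* Fix $a,\lambda\in(0,1]$ and positive integers $d,r$. Take $T$ and $h_0,\dots,h_d$ from Theorem 1(b). Write the points of $\ell_p^{d+1}$ as $(t,y)$, where $t$ is the coordinate of index $0$. Let $\rho(y):=\|y^+\|_p$, where $y^+$ is the positive part, and put

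$$\psi(t,y):=a\max\{t,-2\lambda\}+3\rho(y),\qquad G_i(y):=ay_i+\rho(y-y_ie_i).$$

For $S\in\{1,\dots,d\}^r$, write $i\in S$ if $i$ is an entry of $S$. Define

$$F:=\max\{\psi,\rho\},\qquad F_S:=\max\Big\{\psi,\ \max_{i\in S}G_i\Big\}.$$

These functions are convex and 4-Lipschitz, and $F\ge F(0)=0$. Thus $f:=\frac14F\circ T$ and $f_S:=\frac14F_S\circ T$ form a system.

*The values are close.* We have

$$\rho(y)-|y_i|\le G_i(y)\le(1+a^q)^{1/q}\rho(y)\le(1+a^q)\rho(y).$$

The first inequality is checked for each sign of $y_i$, and the second is Hölder's. It follows that $F_S\ge F-\min_{i\in S}|y_i|$.

At a point where $F_S>F$, we have $F_S=G_i>\psi$ for some $i$. Then $2\rho\ge G_i>3\rho-2a\lambda$, so $\rho<2a\lambda$. Consequently $F_S-F\le a^q\rho\le2\lambda a^{q+1}$. With $Tx=(t,y)$, we conclude that

$$|f_S(x)-f(x)|\le\max\Big\{\lambda a^{q+1},\ \min_{i\in S}|y_i|\Big\}. \tag{8}$$

*The subgradients are not small.* Let $\|x\|\le\lambda$, $x^*\in\partial f_S(x)$ and $H:=h_0+\sum_{i\in S}h_i$, with repeated entries counted once. Passing from $x$ to $x-2\lambda H$ lowers $t$ and each $y_i$, $i\in S$, by $\lambda$. Since $t\ge-\lambda$ and $\rho$ is nondecreasing in every coordinate, $\psi$ and each $G_i$, $i\in S$, drop by at least $a\lambda$. Therefore

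$$-2\lambda\langle x^*,H\rangle\le f_S(x-2\lambda H)-f_S(x)\le-a\lambda/4.$$

So $\langle x^*,h_i\rangle\ge a/(8r+8)$ for some $i\in\{0,\dots,d\}$. Hence for every selection there is one index $i$ such that

$$\#\Big\{S:\ \|x_S\|>\lambda\ \text{ or }\ \langle x_S^*,h_i\rangle\ge\frac a{8r+8}\Big\}\ge\frac{d^r}{d+1}. \tag{9}$$

(a) Take $r=2$, $a=25\epsilon$ and $\delta=\lambda a^{q+1}$. For $x\in B_E$ we have $\|y\|_2\le\|y\|_p\le1$, so at most $\delta^{-2}$ coordinates of $y$ exceed $\delta$ in modulus. By (8), condition (2) holds with $m=\lceil\delta^{-4}\rceil$ for every $d$. By (9), condition (3) requires $N\ge d^2/(d+1)$. As $d$ is arbitrary, $\delta$ is not sufficient.

(b) Take $r=s/2$, equal weights, $\delta=d^{-1/2}$ and $\lambda=a=\delta^{1/(q+2)}$. For $x\in B_E$,

$$d^{-r}\sum_S\min_{i\in S}|y_i|^{2r}\le\Big(\frac1d\sum_iy_i^2\Big)^r\le\delta^s.$$

Thus (8) gives $D_s\le2\delta$, while (9) gives

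$$R_s\ge\frac{a\,(2d)^{-1/s}}{8r+8}\ge\frac{\delta^{1/(q+2)+2/s}}{16r+16}.$$

Let $d\to\infty$. ■

**Remark 1** If $E$ is infinite-dimensional and has type $p_E>1$, then for $\epsilon\le1/25$ we have shown that

$$\Delta_{B_E}(\lambda,\epsilon)\asymp\lambda\epsilon^{q+1}.$$

The order is $\lambda\epsilon^3$ for Hilbert space, for $L_p[0,1]$ with $2\le p<\infty$, and for the nonreflexive space of type 2 of James (1978). For $L_p[0,1]$ with $1<p<2$ it is $\lambda\epsilon^{1+p/(p-1)}$. The exponent $1/(q+2)$ is the largest one valid for all finite $s$. We do not determine the best exponent for an individual $s$.

In finite dimension, by contrast, $\Delta_{B_E}(\lambda,\epsilon)\ge\lambda\epsilon/6$. Indeed, applying (2) on a finite $\delta$-net gives $|f_n-f|\le3\delta$ on $B_E$ for all but boundedly many $n$. If $6\delta<\lambda\epsilon$, the minimum of $f_n+\epsilon\|\cdot\|$ on $\lambda B_E$ is then interior, and yields a subgradient of norm at most $\epsilon$.

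We next identify the sets on which any uniform estimate is possible.

**THEOREM 4** *Fix $1\le s<\infty$. The following are equivalent:*

**i:** $\tau_Q(k)\to0$;

**ii:** *$\Delta_Q(\lambda,\epsilon)>0$ for all $\lambda,\epsilon\in(0,1]$;*

**iii:** *for every $\epsilon>0$ there is $\delta>0$ such that each finite weighted system with $D_s\le\delta$ has $R_s\le\epsilon$.*

*Proof.* By Corollary 1, (i) implies (ii) and (iii). Suppose that (i) fails, and take $v_1,\dots,v_d\in Q$ satisfying (4).

*Failure of (ii).* Regard the signs $\xi_i$ as functions on their probability space. By (4) and the injectivity of $L_\infty$, see Albiac and Kalton (2006), there is $T:E\to L_\infty$ with $\|T\|\le1$ and $Tv_i=\theta\xi_i$. For each finite set $A$ of indices, the Riesz product $\pi_A:=\prod_{i\in A}(1+\xi_i)$ is a probability density. Put $\langle u_A,x\rangle:=\mathbf E(\pi_A\,Tx)$, so that $\|u_A\|\le1$. For $i<j$ define

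$$f:=\frac12\Big(\sup_Au_A-u_\emptyset\Big),\qquad f_{ij}:=\frac12\Big(\sup_{A\cap\{i,j\}\ne\emptyset}u_A-u_\emptyset\Big). \tag{10}$$

This is a system of sublinear functions.

Let $x\in B_E$ and $\delta>0$. Choose $A$ attaining the first supremum at $x$ up to $\delta$, and put $b_i:=\langle u_{A\cup\{i\}}-u_A,x\rangle$. The functions $\xi_i$, $i\notin A$, are orthonormal for the density $\pi_A$. Bessel's inequality therefore gives $\sum b_i^2\le1$. Moreover,

$$0\le f(x)-f_{ij}(x)\le\tfrac12\big(\delta+\min\{|b_i|,|b_j|\}\big).$$

So (2) holds for every $\delta>0$, with $m=\lceil\delta^{-4}\rceil$.

On the other hand, $\langle u_A,v_i\rangle=\theta1_A(i)$, and so $f_{ij}(-v_i-v_j)=-\theta/2$. Every subgradient of $f_{ij}$, at any point, is thus at least $\theta/4$ at $v_i$ or at $v_j$. For any selection, some $v_i$ occurs in this way for at least $(d-1)/2$ pairs. Hence $\Delta_Q(\lambda,\epsilon)=0$ whenever $\epsilon<\theta/4$.

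*Failure of (iii).* Index a system by $\xi\in\{-1,1\}^d$, with equal weights. Put $h_\xi:=\frac1d\sum\xi_iv_i$ and

$$f_\xi(x):=\inf_{t\ge0}\big(\|x-th_\xi\|-t\theta/2\big),\qquad f:=2^{-d}\sum_\xi f_\xi. \tag{11}$$

Since $\|h_\xi\|\ge\theta$, each $f_\xi$ is finite, sublinear and 1-Lipschitz. The identity $f_{-\xi}(-x)=f_\xi(x)$ shows that $f$ is even, hence nonnegative.

For $x\in B_E$, only $t\le4/\theta$ matters in (11). Changing one sign therefore changes $f_\xi(x)$ by at most $8/(\theta d)$. By the bounded differences inequality, see McDiarmid (1989), the proportion of $\xi$ with $|f_\xi(x)-f(x)|>\beta$ is at most $2\exp(-\theta^2d\beta^2/32)$. Thus $D_s\to0$ as $d\to\infty$.

But $f_\xi(h_\xi)\le-\theta/2$, so every selection satisfies $\frac1d\sum_i|\langle x_\xi^*,v_i\rangle|\ge\theta/2$ for all $\xi$. Averaging over $\xi$, we find $i$ with

$$2^{-d}\sum_\xi|\langle x_\xi^*,v_i\rangle|\ge\theta/2. \tag{12}$$

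Hence $R_s\ge\theta/2$ for every $d$. ■

Weak compactness of $Q$ does not imply (i), as the ball of the reflexive space $(\sum_d\ell_1^d)_{\ell_2}$ shows. Nor can the generating set always be exchanged for a better one.

**Example 1** We use the compact space of Benyamini and Starbird (1976). Let $\Gamma:=\prod_{l\ge1}\{1,\dots,l\}$. Let $\mathcal K$ consist of the sets $A\subset\Gamma$ in which all pairs of distinct elements first differ at the same coordinate. Its members are finite, it contains their subsets, and it is closed in $\{0,1\}^\Gamma$. Let $E\subset C(\mathcal K)$ be the closed span of the functions $e_\gamma(A):=1_A(\gamma)$. Every sequence of distinct $e_\gamma$ is bounded and pointwise null, hence weakly null. So $E$ is WCG.

Suppose that $Q$ has dense span. The sets $\Gamma_j:=\{\gamma:\operatorname{dist}(e_\gamma,jQ)<1/4\}$ cover $\Gamma$. By Baire's theorem, some $\Gamma_j$ is dense in a cylinder. It then contains a set $A\in\mathcal K$ of size $l$ for every large $l$. Evaluation at the larger sign class gives $\|\sum_{\gamma\in A}\pm e_\gamma\|\ge l/2$ for all signs. Thus $\tau_Q(l)\ge1/(4j)$, and the conditions of Theorem 4 fail for every generating set $Q$.

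The obstruction can also occur within a single Mosco convergent sequence.

**Example 2** Let $E$ contain an isomorphic copy of $\ell_1$, and take an infinite sequence $v_i\in B_E$ satisfying (4). Split $\mathbb N$ into finite blocks whose sizes tend to infinity. List as $f_n$ the functions $f_{ij}$ of (10) for which $i$ and $j$ lie in the same block. The proof above gives (2) on $B_E$ for every $\delta$, with $m=\lceil\delta^{-4}\rceil$. It also shows that for $\epsilon<\theta/4$ no selection satisfies (3) on $B_E$ with finite $N$.

To check Mosco convergence, let $x_n\to x$ weakly and fix $A$. Write $f_n=f_{i_nj_n}$, so that $i_n\to\infty$. The sequence $\pi_A\xi_{i_n}$ is weakly null in $L_1$, and $Tx_n$ converges weakly in $L_\infty$. The Dunford–Pettis property of $L_1$ gives $\langle u_{A\cup\{i_n\}}-u_A,x_n\rangle\to0$. Hence $\liminf f_n(x_n)\ge\frac12\langle u_A-u_\emptyset,x\rangle$ for every $A$, that is, $\liminf f_n(x_n)\ge f(x)$. Since $f_n\le f$, we also have $f_n(x)\to f(x)$.

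## 4. Summability of approximating subgradients

Zagrodny (2007) derived a summability statement from the convergence of subgradients. Here we ask whether summability of the errors passes to the subgradients. For Cesàro means it does in spaces of nontrivial type.

**COROLLARY 2** *Let $E$ have type $p>1$, and let $f,f_1,f_2,\dots$ be a system with*

$$\sup_{x\in B_E}\frac1n\sum_{i\le n}|f_i(x)-f(x)|\to0. \tag{13}$$

*Then there is a selection with*

$$\sup_{h\in B_E}\frac1n\sum_{i\le n}\big(\|x_i\|+|\langle x_i^*,h\rangle|\big)\to0. \tag{14}$$

*If the left side of (13) is $O(n^{-\beta})$ with $0<\beta\le1$, then the left side of (14) can be made $O(n^{-\beta/(q+2)})$.*

*Proof.* Apply Corollary 1(c), with $s=1$ and equal weights, to each block $2^j\le i<2^{j+1}$. We obtain selections whose mean errors $\eta_j$ on the blocks tend to $0$. Under the additional assumption we can take $\eta_j=O(2^{-j\beta/(q+2)})$. The left side of (14) is at most $n^{-1}\sum_{2^j\le n}2^j\eta_j$, and both claims follow. ■

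**Example 3** In $\ell_1$, (13) does not imply (14), even under Mosco convergence. Write $\ell_1$ as the $\ell_1$-sum of the spaces $\ell_1^d$, with components $x^{(d)}$. Let $f^{(d)}$ and $f^{(d)}_\xi$ be the functions (11) for the standard basis of $\ell_1^d$ and $\theta=1$. Put $f_1:=f$, where $f(x):=\sum_df^{(d)}(x^{(d)})$. For $2^d\le n<2^{d+1}$, let $f_n$ run through the functions obtained by replacing the $d$-th summand with some $f_\xi^{(d)}(x^{(d)})$.

Then $|f_n(x)-f(x)|\le2\|x^{(d)}\|\to0$. By the Schur property and the common Lipschitz bound, this is Mosco convergence. The mean errors on the blocks tend to zero uniformly on the ball, which gives (13). Each $f_n$ is at most $-1/2$ at the corresponding $h_\xi$, so (12) holds on every block. Hence for every selection the left side of (14) is at least $1/4$ at $n=2^{d+1}$.

Corollary 1(a) lets the selection depend on the accuracy $\epsilon$. Summability of a series calls for one selection that serves all accuracies. This can be impossible even in Hilbert space.

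**THEOREM 5** *Every infinite-dimensional $E$ carries a system of sublinear functions $f,f_1,f_2,\dots$ such that:*

**a:** *$f_n\to f$ uniformly on bounded sets, and $\sum_n|f_n(x)-f(x)|^2\le\|x\|^2$ for all $x$;*

**b:** *for every selection there is $h\in E$ with $\sum_n|\langle x_n^*,h\rangle|^r=\infty$ for all $1\le r<\infty$.*

*Proof.* Choose $e\in E$ and $e^*\in E^*$ of norm one with $\langle e^*,e\rangle=1$, and let $\rho(x):=\operatorname{dist}(x,\mathbb Re)$. Put $b_j:=10^{-j}$. Choose increasing positive integers $M_j$, and then integers $L_j$, so that

$$M_j^2\Big(\frac{b_j}8\Big)^j\ge j^j,\qquad L_j\Big(\frac{b_j}{32M_j}\Big)^j\ge j^j. \tag{15}$$

By Dvoretzky's theorem, the annihilator $e^\perp\subset E^*$ contains functionals $u_{jl}$, $l\le L_j$, with $\|u_{jl}\|>1/2$ and $\|\sum_la_lu_{jl}\|\le\|a\|_2$. In particular, $\sum_l\langle u_{jl},x\rangle^2\le\rho(x)^2$. Define

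$$\psi_j:=M_j^{-1}e^*+2\rho,\qquad g_j:=\max\{\psi_j,0\},\qquad g_{jl}:=\max\{\psi_j,u_{jl}\},$$

$$f:=\sum_jb_jg_j,\qquad f_{jl}:=b_jg_{jl}+\sum_{i\ne j}b_ig_i.$$

The functions $f$ and $f_{jl}$ are sublinear and 1-Lipschitz, and $f\ge0$. List the $f_{jl}$ in order of increasing $j$, repeating each one $M_j^2$ times. This is the sequence $f_n$.

If $g_{jl}(x)\ne g_j(x)$, then $\psi_j(x)<\rho(x)$, and so $\rho(x)<\|x\|/M_j$. Since $|g_{jl}-g_j|\le|u_{jl}|$, we obtain

$$M_j^2\sum_l|f_{jl}(x)-f(x)|^2\le b_j^2\|x\|^2.$$

This proves (a).

Choose $y_{jl}\in B_E$ with $\langle u_{jl},y_{jl}\rangle=-1/2$, and put $z:=y_{jl}-4M_je$. Then $\psi_i(z)\le-1$ for $i\le j$, and $\psi_i(z)\le2$ for $i>j$. Hence

$$f_{jl}(z)\le-\frac{b_j}2+\frac{2b_j}9\le-\frac{b_j}4.$$

Every subgradient $x^*$ of $f_{jl}$ therefore satisfies

$$|\langle x^*,y_{jl}\rangle|\ge\frac{b_j}8\qquad\text{or}\qquad|\langle x^*,e\rangle|\ge\frac{b_j}{32M_j}.$$

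Fix a selection and $j$. Either the first alternative holds for all $M_j^2$ copies of some $f_{jl}$, or the second holds for at least $L_j$ indices. In both cases, (15) gives $h\in B_E$ for which $(\langle x_n^*,h\rangle)_n$ has $\ell_j$-norm at least $j$.

Since the $\ell_r$-norm dominates the $\ell_j$-norm for $j\ge r$, the function $h\mapsto\sum_n|\langle x_n^*,h\rangle|^r$ is unbounded on $B_E$ for each $r$. Its sublevel sets are closed, convex and symmetric, so they are nowhere dense. Baire's theorem gives an $h$ at which the sum is infinite for every integer $r\ge1$, and (b) follows. ■
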